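\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{xmpl}[thrm]{Example}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\ve}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}

\title[$k$-NN rule and Assouad--Nagata dimension]{Universal consistency of the $k$-NN rule up to a distortion of the metric, and Assouad--Nagata dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $k$ nearest neighbour rule is universally consistent in a complete separable metric space $(\Omega,d)$ exactly when the space is sigma-finite dimensional in the sense of Nagata. This condition does not survive bi-Lipschitz changes of the metric, and we determine when a change of the metric can restore it. Fix $0<p<1$; the metrics $d$ and $d^p$ define the same classifier. We show that the rule is universally consistent for some complete metric comparable to $d^p$ at every point if and only if $\Omega$ is a countable union of sets of finite Assouad--Nagata dimension. If $\Omega$ is sigma-finite dimensional in the sense of de Groot, the condition proposed by Kumari and Pestov, then distortion $1+\ve$ suffices. Both results rest on a structure theorem: every metric space of finite de Groot dimension, in particular every space with the weak Besicovitch covering property, has finite Assouad--Nagata dimension. The expected inequality between the dimensions is nevertheless false: $\Z^5$ is coarsely equivalent to a space of dimension at most $4$ in the sense of Nagata.
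\end{abstract}
\maketitle

\section*{Introduction}

Which metric spaces are suitable domains for the $k$ nearest neighbour ($k$-NN) classifier? For a fixed complete separable metric the answer is now known. By the work of Preiss \cite{preiss}, Assouad and Quentin de Gromard \cite{AQ}, C\'erou and Guyader \cite{CG} and Pestov \cite{P}, the rule is universally consistent if and only if the space is sigma-finite dimensional in the sense of Nagata.

This answer is fragile. Kumari and Pestov \cite{KP} proposed the weaker condition of being sigma-finite dimensional in the sense of de Groot, which holds in all doubling spaces. The sufficiency asserted in \cite{KP} was withdrawn in \cite{P}: the rule fails in the Heisenberg group with the Cygan--Kor\'anyi metric. Yet Le Donne and Rigot \cite{LR1} have found a bi-Lipschitz equivalent metric on the same group that has finite Nagata dimension. So here the failure is an accident of the choice of the distance. Since in a learning problem the distance is ours to adjust, one would like to know in which spaces the failure can be repaired and in which it cannot. This paper answers that question.

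The answer involves the Assouad--Nagata dimension \cite{A1,LS}, a bi-Lipschitz invariant defined through covers. In spite of the name, it is a different notion from the one above. In Section \ref{s:structure} we prove that finite de Groot dimension, and so finite Nagata dimension, implies finite Assouad--Nagata dimension. This gives a restriction on the spaces where the $k$-NN rule works that is stable under bi-Lipschitz maps and is not topological.

In Section \ref{s:perturb} we show that the condition of Kumari and Pestov is sufficient up to an arbitrarily small perturbation. If $(\Omega,d)$ is sigma-finite dimensional in the sense of de Groot and $p,\ve\in(0,1)$, then the rule is universally consistent for some metric between $(1-\ve)d^p$ and $d^p$. Passing from $d$ to $d^p$ costs nothing, as it does not change the nearest neighbours of any point. Section \ref{s:main} contains the characterization: the rule can be made universally consistent by a distortion of $d^p$ that is bounded at every point if and only if $\Omega$ is a countable union of sets of finite Assouad--Nagata dimension. Up to such distortions, the conditions of Nagata and de Groot coincide.

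The earlier results closest to ours go from covers to metrics. Nagata \cite{nagata} and Ostrand \cite{ostrand} showed that the covering dimension of a metrizable space is the least Nagata dimension of a compatible metric. Assouad \cite{A1} introduced his dimension in connection with Nagata's metrics, and the idea of making such a metric comparable to a power of the given one is his. Le Donne and Rigot \cite[Section 8.1]{LR2} noted that doubling spaces can be repaired, with some finite distortion, by means of Assouad's embedding theorem \cite{A2}, and that doubling is not necessary. Higes and Mitra \cite{HM} proved that a space of asymptotic dimension $\leq n$ is coarsely equivalent to a space of Nagata dimension $\leq n$. A converse is known for a different condition of Nagata, which has a margin built into it \cite[Theorem 4.2]{DZ}. We have not found one in the literature for the condition that governs the $k$-NN rule. Section \ref{s:large} settles this point: the converse to the Higes--Mitra theorem is true as regards finiteness, and false as regards the value of the dimension.

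\section{Preliminaries: three dimensions}

\subsection{The $k$ nearest neighbour rule}
Let $(\Omega,d)$ be a complete separable metric space. Given an i.i.d. sample of size $n$ from a Borel probability measure on $\Omega\times\{0,1\}$, the $k$-NN rule labels a point by the majority vote of the $k$ sample points closest to it. Distance ties are broken uniformly at random. The rule is {\em universally consistent} if, for every such measure, its misclassification error converges in probability to the Bayes error whenever $n,k\to\infty$ and $k/n\to0$.

\subsection{Dimensions in the sense of Nagata and de Groot}

\begin{dfntn}
Let $(\Omega,d)$ be a metric space and $o\in\Omega$. Points $x_1,\ldots,x_m$ form a {\em Nagata star} at $o$ if
\[d(x_a,x_b)>\max\{d(o,x_a),d(o,x_b)\}\quad\mbox{for all }a\neq b.\]
They form a {\em de Groot star} at $o$, of radius $r$, if
\[d(o,x_a)\leq r<d(x_a,x_b)\quad\mbox{for all }a\neq b.\]
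A set $X\subseteq\Omega$ has {\em Nagata} (respectively, {\em de Groot}) {\em dimension $\leq\delta$ in $\Omega$ on the scale} $s\in(0,\infty]$ if every star of that kind with $o\in\Omega$, $x_a\in X$ and $d(o,x_a)<s$ has at most $\delta+1$ points. The space $\Omega$ is {\em sigma-finite dimensional} in either sense if it is a countable union of sets, each of finite dimension in $\Omega$ on some scale.
\end{dfntn}

If no scale is mentioned, it is $\infty$. If no ambient space is mentioned, it is $X$ itself. These definitions restate the usual ones in terms of the multiplicity of families of balls, see \cite[Sections 2 and 5]{KP}. Finite Nagata dimension is also known as the weak Besicovitch covering property. Every de Groot star is a Nagata star, so the de Groot dimension never exceeds the Nagata dimension.

All the probability that we need is contained in the next result.

\begin{thrm}[\cite{preiss,AQ,CG,P}; see {\cite[Theorem 1.1]{P}}]
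\label{th:known}
For a complete separable metric space, the following are equivalent:
\begin{enumerate}
\item the $k$-NN rule is universally consistent;
\item the Lebesgue--Besicovitch differentiation theorem holds almost everywhere for every locally finite Borel measure;
\item the space is sigma-finite dimensional in the sense of Nagata.
\end{enumerate}
\end{thrm}

\begin{lmm}
\label{l:chain}
A separable metric space $\Omega$ that is sigma-finite dimensional in either sense is the union of an increasing sequence of sets having finite dimension in $\Omega$, in the same sense, on the scale $\infty$.
\end{lmm}

\begin{proof}
Cut a set of finite dimension on the scale $s$ into countably many parts of diameter $<s$. A star with at least two points in one part satisfies $d(o,x_a)<d(x_a,x_b)<s$, so each part has finite dimension on the scale $\infty$. Under finite unions, the bounds on the size of stars add up.
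\end{proof}

\subsection{Assouad--Nagata dimension}
A family of sets is {\em $s$-separated} if $d(x,y)>s$ whenever $x$ and $y$ belong to different members. The {\em $t$-neighbourhood} of a set $U$ is $\{x\colon d(x,U)<t\}$. Members of covers are assumed to be non-empty.

\begin{dfntn}
A metric space $X$ has {\em Assouad--Nagata dimension} $\dim_{AN}X\leq n$, with constant $c\geq1$, if for every $s>0$ it is covered by $n+1$ families, each $s$-separated and consisting of sets of diameter $\leq cs$. We call this a {\em cover on the scale $s$}.
\end{dfntn}

For equivalent definitions see \cite[Proposition 2.5]{LS}. It is immediate that finiteness of $\dim_{AN}$ passes to subsets, closures and finite unions. It is also unaffected by bi-Lipschitz changes of the metric and by raising the metric to a power.

If the bound $cs$ is replaced by an arbitrary finite function of $s$, one gets the {\em asymptotic dimension}, $\operatorname{asdim}X$. It is invariant under coarse equivalence, it is at most $\dim_{AN}X$, and $\operatorname{asdim}\Z^m=m$.

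\section{Dimension in the sense of de Groot and Assouad--Nagata dimension}
\label{s:structure}

\begin{thrm}
\label{th:structure}
Every metric space $X$ of finite de Groot dimension has finite Assouad--Nagata dimension. More precisely, if de Groot stars in $X$ have at most $N$ points, then
\[\dim_{AN}X\leq K=\binom{2M}{M},\quad\mbox{where }M=(N+1)^N,\]
with constant $2NK$.
\end{thrm}

\begin{rmrk}
The closed $r$-balls around a maximal set of points at mutual distances $>r$ cover $X$ with multiplicity $\leq N$. This does not prove the theorem. The balls need not overlap, and a very small set can meet arbitrarily many of them. Theorem \ref{th:gap} below shows that the difficulty is real.
\end{rmrk}

We first cover pairs of nearby points, and then pass from pairs to balls. A set of vertices of a graph is {\em independent} if no two of them are adjacent.

\begin{lmm}
\label{l:labels}
Let $G$ be a graph, possibly infinite, in which every independent set of neighbours of a vertex has at most $N$ elements. One can assign to every vertex $x$ a set $\Lambda(x)\ni x$ of at most $(N+1)^N$ vertices, all within graph distance $N$ of $x$, so that $\Lambda(x)\cap\Lambda(y)\neq\emptyset$ whenever $x$ and $y$ are adjacent.
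\end{lmm}

\begin{proof}
We construct increasing sets $\Lambda_i(x)$, $0\leq i\leq N$, starting with $\Lambda_0(x)=\{x\}$. At stage $i$, call an edge $xy$ {\em open} if $\Lambda_i(x)\cap\Lambda_i(y)=\emptyset$. Let $R_i(x)$ be the set of vertices joined to $x$ by an open edge. We maintain two properties:
\begin{enumerate}
\item[(a)] $\Lambda_i(x)$ has at most $(N+1)^i$ elements, all within distance $i$ of $x$;
\item[(b)] every subset of $R_i(x)$ independent in $G$ has at most $N-i$ elements.
\end{enumerate}
They hold for $i=0$, and for $i=N$ they give the lemma.

Let $i<N$. Choose a maximal set $T$ of vertices with no open edge between them. For $x\in T$ put $Z(x)=\{x\}$. For $x\notin T$, the set $T\cap R_i(x)$ is non-empty by maximality; let $Z(x)$ be a maximal subset of it that is independent in $G$. In both cases $1\leq\abs{Z(x)}\leq N$. Put
\[\Lambda_{i+1}(x)=\Lambda_i(x)\cup\bigcup_{z\in Z(x)}\Lambda_i(z).\]
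Then (a) holds for $i+1$.

We claim that if $z\in T$ and $y$ is equal or adjacent to $z$, then $\Lambda_{i+1}(y)$ meets $\Lambda_i(z)$. This is clear unless $yz$ is an open edge. In that case $y\notin T$ and $z\in T\cap R_i(y)$, so $z$ is equal or adjacent to some $z'\in Z(y)$. Both lie in $T$, hence $\Lambda_i(z)$ meets $\Lambda_i(z')\subseteq\Lambda_{i+1}(y)$. The claim follows.

Now fix $x$ and take $z\in Z(x)$. Since $\Lambda_i(z)\subseteq\Lambda_{i+1}(x)$, the claim shows that $R_{i+1}(x)$ contains neither $z$ nor a neighbour of $z$. If $x\in T$, this means that $R_{i+1}(x)$ is empty. If $x\notin T$, then $z$ can be added to any independent subset of $R_{i+1}(x)$ to give a larger independent subset of $R_i(x)$. This proves (b) for $i+1$.
\end{proof}

For the second step we use the skew form of the Bollob\'as inequality. (Relations between Assouad--Nagata dimension and another way of covering pairs, by trees, are studied in \cite{ETC}.)

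\begin{thrm}[Frankl \cite{F}, Kalai \cite{K}]
\label{th:skew}
Let $A_1,\ldots,A_m,B_1,\ldots,B_m$ be sets with at most $M$ elements each. If $A_i\cap B_i=\emptyset$ for all $i$ and $A_i\cap B_j\neq\emptyset$ for all $i<j$, then $m\leq\binom{2M}{M}$.
\end{thrm}

\begin{proof}[Proof of Theorem \ref{th:structure}]
Fix $s>0$. Join $x,y\in X$ by an edge if $0<d(x,y)\leq Ks$. An independent set of neighbours of a vertex is a de Groot star, so Lemma \ref{l:labels} applies. For $x\in X$ and $j\geq0$, put
\[F_j(x)=\{y\in X\colon \Lambda(y)\cap\Lambda(z)\neq\emptyset\mbox{ for all }z\in\bar B(x,js)\}.\]
These sets decrease with $j$.

Suppose that $F_j(x)\neq F_{j+1}(x)$ for each $j=0,\ldots,K$. Choose $y_j\in F_j(x)\setminus F_{j+1}(x)$, and then $z_j\in\bar B(x,(j+1)s)$ with $\Lambda(z_j)\cap\Lambda(y_j)=\emptyset$. For $i<j$ we have $z_i\in\bar B(x,js)$, so $\Lambda(z_i)$ meets $\Lambda(y_j)$. These $K+1$ pairs of sets contradict Theorem \ref{th:skew}.

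Thus there is $j=j(x)\leq K$ with $F_j(x)=F_{j+1}(x)$. Denote this set by $F(x)$. Let $\U^j$ be the partition of $\{x\colon j(x)=j\}$ according to the value of $F(x)$. The families $\U^0,\ldots,\U^K$ cover $X$.

If $j(x)=j(y)=j$ and $d(x,y)\leq s$, then $\bar B(x,js)\subseteq\bar B(y,(j+1)s)$, and so
\[F(y)=F_{j+1}(y)\subseteq F_j(x)=F(x).\]
By symmetry, $F(x)=F(y)$. Hence $\U^j$ is $s$-separated.

Finally, $x\in F(x)$, because $j(x)s\leq Ks$. If $F(x)=F(y)$, it follows that $x\in F_0(y)$. So $\Lambda(x)$ meets $\Lambda(y)$, and $d(x,y)\leq2NKs$.
\end{proof}

Together with Theorem \ref{th:known} and Lemma \ref{l:chain}, this gives:

\begin{crllr}
\label{c:necessary}
A complete separable metric space in which the $k$-NN rule is universally consistent is a countable union of closed sets of finite Assouad--Nagata dimension.
\end{crllr}

\begin{rmrk}
The results of Lang and Schlichenmaier \cite{LS} now apply to every space $(X,d)$ with the weak Besicovitch covering property. For instance, $(X,d^p)$ admits a bi-Lipschitz embedding into a finite product of metric trees for all small $p>0$.
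\end{rmrk}

\section{Consistency after a small perturbation of the metric}
\label{s:perturb}

\begin{thrm}
\label{th:perturb}
Let a complete separable metric space $(\Omega,d)$ be sigma-finite dimensional in the sense of de Groot, and let $p,\ve\in(0,1)$. There is a metric $\rho$ on $\Omega$ with
\[(1-\ve)d^p\leq\rho\leq d^p\]
under which the $k$-NN rule is universally consistent.
\end{thrm}

\begin{rmrk}
The metric $\rho$ depends neither on the distribution nor on the sample. Each of the $k$ neighbours it selects lies within $(1-\ve)^{-1/p}$ times the original $k$-NN radius. The theorem applies to every complete doubling space, and so to the Heisenberg group with the Cygan--Kor\'anyi metric, where it fails for $\ve=0$ by \cite{P}.
\end{rmrk}

In view of Theorem \ref{th:known} and Lemma \ref{l:chain}, it is enough to prove the following.

\begin{prpstn}
\label{p:perturb}
Let a metric space $(\Omega,d)$ be the union of sets $X_1\subseteq X_2\subseteq\ldots$ of finite de Groot dimension in $\Omega$, and let $p,\ve\in(0,1)$. There is a metric $\rho$ with $(1-\ve)d^p\leq\rho\leq d^p$ such that every $X_n$ has finite Nagata dimension in $(\Omega,\rho)$.
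\end{prpstn}

The de Groot condition controls stars whose rays have about the same length. To deal with rays of very different lengths, we arrange that the two ends of a short ray look alike from far away. This is done with functions of Cantor staircase type. Sorting covers by colour and by widely spaced scales is a standard device, see \cite{A2,LS,HM}.

\begin{lmm}
\label{l:stairs}
Let $0<p<1$ and $b\geq1$. The following holds for all $\theta>0$ that are small enough in terms of $p$ and $b$. Let $s>0$, and for $i\geq1$ let $\W_i$ be a $\theta^is$-separated family of subsets of $\Omega$ of diameter $\leq b\theta^is$. Then for every non-empty $U\subseteq\Omega$ there is a function $h\colon\Omega\to[0,1]$ that equals $1$ on $U$, vanishes outside the $s$-neighbourhood of $U$, is constant on each member of each $\W_i$, and satisfies
\[\abs{h(x)-h(y)}\leq4\,(d(x,y)/s)^p.\]
\end{lmm}

\begin{proof}
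Put $A=8b+11$ and $s_i=\theta^is$, and assume that $A\theta^{1-p}\leq1/7$. Write $[t]=\min\{1,\max\{0,t\}\}$. Let $f_0=[2-3d(\cdot,U)/s]$. For $W\in\W_i$, fix a point $w_W\in W$ and put $\chi_W=[2-4d(\cdot,W)/s_i]$. For a given $i$, the sets $\{\chi_W>0\}$ are disjoint, and each lies within $(b+1)s_i$ of its point $w_W$. Define
\[f_i=f_{i-1}+\sum_{W\in\W_i}\chi_W\cdot\bigl(f_{i-1}(w_W)-f_{i-1}\bigr).\]
Then $f_i$ takes values in $[0,1]$ and is constant on $\{d(\cdot,W)\leq s_i/4\}$ for each $W\in\W_i$.

If $f_{i-1}$ is $\lambda$-Lipschitz, each term of the sum is bounded by $(b+1)\lambda s_i$ and is $(4b+5)\lambda$-Lipschitz. At most two terms matter for a given pair of points, so the sum is $(8b+10)\lambda$-Lipschitz. By induction, $f_i$ and $f_i-f_{i-1}$ are $(3A^i/s)$-Lipschitz, and $\abs{f_i-f_{i-1}}\leq3A^i\theta^i$. Hence the $f_i$ converge uniformly to a function $h$.

Let $u=d(x,y)/s$. Between $x$ and $y$, the function $f_0$ changes by at most $\min\{1,3u\}\leq3u^p$, and $f_i-f_{i-1}$ changes by at most
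\[6A^i\min\{\theta^i,u\}\leq6(A\theta^{1-p})^iu^p\leq6\cdot7^{-i}u^p.\]
Summing over $i$ gives the required estimate.

If $f_{i-1}$ is constant on $\bar B(x,t+(b+1)s_i)$, then $f_i$ has the same constant value on $\bar B(x,t)$. Also, $\sum_{l>i}(b+1)s_l\leq s_i/4$ for every $i\geq0$. So $h(x)=f_i(x)$ whenever $f_i$ is constant on $\bar B(x,s_i/4)$. Apply this with $i=0$ when $x\in U$ or $d(x,U)\geq s$, and with $i\geq1$ when $x\in W\in\W_i$.
\end{proof}

For the rest of the section, write $D=d^p$. By concavity, $(u+t)^p\leq u^p+pu^{p-1}t\leq u^p+pt^p$ for $0<t\leq u$. So the triangle inequality for $D$ has room to spare:
\begin{equation}
\label{eq:slack}
D(x',y)\leq D(x,y)+pD(x,x')\quad\mbox{whenever }d(x,x')\leq d(x,y).
\end{equation}
The main step treats one set $X_n$.

\begin{lmm}
\label{l:one}
Let $X\subseteq\Omega$ have finite de Groot dimension, and let $p<q<1$. For every sufficiently small $\gamma>0$ there is a symmetric function $\sigma$ on $\Omega\times\Omega$ with the following properties.
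\begin{enumerate}
\item[(i)] $(1-\gamma)D\leq\sigma\leq D$ everywhere, and $\sigma\leq(1-\gamma/2)D$ on $X\times X$.
\item[(ii)] $\sigma(x',y)\leq\sigma(x,y)+qD(x,x')$ whenever $d(x,x')\leq d(x,y)$.
\item[(iii)] There is $Q$ such that, whenever $o,x_1,\ldots,x_Q\in\Omega$ satisfy $\sigma(o,x_a)<D(o,x_a)$ for all $a$, there are $a\neq b$ with $\sigma(x_a,x_b)\leq\sigma(o,x_a)$.
\end{enumerate}
\end{lmm}

\begin{proof}
Let $X$ have de Groot dimension $\delta$. By Theorem \ref{th:structure}, $\dim_{AN}X\leq n$ for some $n$, with some constant $c$. Let $0<\gamma<1$ and put
\[C=9c+8,\qquad\beta=\gamma/6,\qquad\tau=\beta/(4c+2),\qquad r_l=2^{-l}\quad(l\in\Z).\]

{\em Coarse covers.} Take a cover of $X$ on the scale $9r_l$ and replace its members by their $4r_l$-neighbourhoods in $\Omega$. This gives $r_l$-separated families $\W_l^0,\ldots,\W_l^n$ of sets of diameter $\leq Cr_l$. Every open ball $B(x,4r_l)$ with $x\in X$ lies in one of these sets.

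{\em Fine covers.} Let $\U_l$ be a cover of $X$ on the scale $2\tau r_l$. For $U\in\U_l$, fix $z_U\in U$ and let $U^+$ be the $\tau r_l$-neighbourhood of $U$ in $\Omega$. A point of $\Omega$ lies in at most $n+1$ of the sets $U^+$, $U\in\U_l$. Every point of $U^+$ is within $\beta r_l/2$ of every point of $U$.

Apply Lemma \ref{l:stairs} with $b=C/\tau$, $s=\tau r_l$ and $\theta=2^{-L}$, where $L$ is a large integer independent of $l$. For each $U\in\U_l$ and $0\leq j\leq n$ we get a function $h_U^j\colon\Omega\to[0,1]$. It equals $1$ on $U$, vanishes outside $U^+$, is constant on every member of $\W^j_{l+L},\W^j_{l+2L},\ldots$, and satisfies
\begin{equation}
\label{eq:holder}
\abs{h_U^j(x)-h_U^j(x')}\leq4(\tau r_l)^{-p}D(x,x').
\end{equation}

{\em Definition of $\sigma$.} A {\em chart} is a quadruple $(l,j,U,V)$ such that $U,V\in\U_l$ and $U^+\cup V^+$ lies in one member of $\W_l^j$. Its {\em length} $v$ is the least integer multiple of $\beta r_l$ that is at least
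\[\max\{r_l,\ d(z_U,z_V)+\beta r_l\}.\]
Thus $r_l\leq v\leq(C+2)r_l$. The chart {\em contains} a pair $(x,y)$ if $h_U^j(x)>0$ and $h_V^j(y)>0$. In that case $d(x,y)\leq v$, and the {\em value} of the chart at $(x,y)$ is
\[\phi(x,y)=v^p\bigl(1-\gamma\min\{h_U^j(x),h_V^j(y)\}\bigr).\]
Let $\sigma(x,y)$ be the least of $D(x,y)$ and the values of all charts containing $(x,y)$. The minimum exists. Indeed, a chart with value $<D(x,y)$ satisfies $(1-\gamma)r_l^p<D(x,y)\leq(Cr_l)^p$. This leaves finitely many $l$, and for each $l$ only finitely many charts contain $(x,y)$. Clearly $\sigma$ is symmetric.

(i) The lower bound follows from $d(x,y)\leq v$. Let $x,y\in X$ be distinct. Choose $l$ with $r_l\leq d(x,y)<2r_l$, and sets $U\ni x$, $V\ni y$ in $\U_l$. Since $U^+\cup V^+\subseteq B(x,4r_l)$, some $(l,j,U,V)$ is a chart. Its length is at most $d(x,y)+3\beta r_l\leq(1+\gamma/2)d(x,y)$. Therefore
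\[\sigma(x,y)\leq(1+\gamma/2)(1-\gamma)D(x,y)\leq(1-\gamma/2)D(x,y).\]

(ii) If $\sigma(x,y)=D(x,y)$, use (\ref{eq:slack}). Otherwise $\sigma(x,y)=\phi(x,y)$ for a chart $(l,j,U,V)$. By (\ref{eq:holder}),
\[\Delta:=\gamma v^p\abs{h_U^j(x)-h_U^j(x')}\leq4\gamma\left(\frac{C+2}{\tau}\right)^pD(x,x').\]
As $\tau$ is a fixed multiple of $\gamma$, the coefficient on the right is $O(\gamma^{1-p})$. We take $\gamma$ so small that it is at most $q-p$.

If $h_U^j(x')>0$, the same chart contains $(x',y)$, and $\sigma(x',y)\leq\phi(x,y)+\Delta$. If $h_U^j(x')=0$, then $\phi(x,y)\geq v^p-\Delta\geq D(x,y)-\Delta$, and (\ref{eq:slack}) gives
\[\sigma(x',y)\leq D(x',y)\leq\phi(x,y)+\Delta+pD(x,x').\]
In both cases (ii) follows.

(iii) For each $a$, choose a chart $(l_a,j_a,U_a,V_a)$ containing $(x_a,o)$ whose value there is $\sigma(x_a,o)$. There are $(n+1)L$ possibilities for $(j_a,\ l_a\bmod L)$. So we may assume that all $j_a$ equal $j$ and that all $l_a$ are congruent modulo $L$.

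Suppose that $l_b>l_a$ for some $a,b$. The points $o$ and $x_b$ lie in one member of $\W^j_{l_b}$, so $h^j_{V_a}(x_b)=h^j_{V_a}(o)$. The chart of $(x_a,o)$ therefore contains $(x_a,x_b)$, with the same value, and we are done.

Now suppose that all $l_a$ equal $l$. There are at most $n+1$ possibilities for $V_a$, since $o\in V_a^+$, and at most $(C+2)/\beta$ for the length. If $Q$ is large, some $\delta+2$ of the charts share the same set $V$ and the same length $v$. Keep only these, and let $r=\max_a d(z_{U_a},z_V)$. The points $z_{U_a}$ cannot form a de Groot star at $z_V\in X$, so $d(z_{U_a},z_{U_b})\leq r$ for some $a\neq b$. Both $U_a^+$ and $U_b^+$ lie in the member of $\W_l^j$ that contains $o$. Thus $(l,j,U_a,U_b)$ is a chart of length $\leq v$ containing $(x_a,x_b)$. Name the two indices so that $h^j_{U_a}(x_a)\leq h^j_{U_b}(x_b)$. Then
\[\sigma(x_a,x_b)\leq v^p\bigl(1-\gamma h^j_{U_a}(x_a)\bigr)\leq\sigma(x_a,o).\qedhere\]
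\end{proof}

\begin{proof}[Proof of Proposition \ref{p:perturb}]
Let $q=(1+p)/2$. Apply Lemma \ref{l:one} to each $X_n$, with parameters satisfying $\gamma_1\leq\min\{\ve,1-q\}$ and $\gamma_{n+1}\leq\gamma_n/4$. We obtain functions $\sigma_n$ and integers $Q_n$. Put
\[\rho=\inf_n\sigma_n.\]
Then $(1-\gamma_1)D\leq\rho\leq D$, and $\rho$ inherits property (ii). If $d(x,y)\leq d(y,z)$, this gives
\[\rho(x,z)\leq\rho(y,z)+qD(x,y)\leq\rho(y,z)+\rho(x,y).\]
The other case is symmetric, so $\rho$ is a metric.

Consider a Nagata star for $\rho$ at $o\in\Omega$ with points $x_a\in X_n$. We split its points into two groups.

The first group consists of the points with $\rho(o,x_a)<(1-\gamma_n/4)D(o,x_a)$. For $m>n$ we have $\sigma_m\geq(1-\gamma_n/4)D$. So each such point satisfies $\rho(o,x_a)=\sigma_m(o,x_a)<D(o,x_a)$ for some $m\leq n$. By (iii) and the inequality $\rho\leq\sigma_m$, this group has fewer than $Q_1+\ldots+Q_n$ points.

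For two points of the second group, (i) gives
\[(1-\gamma_n/2)D(x_a,x_b)\geq\rho(x_a,x_b)>(1-\gamma_n/4)\max\{D(o,x_a),D(o,x_b)\}.\]
With $t_a=d(o,x_a)$, this reads $d(x_a,x_b)>\lambda\max\{t_a,t_b\}$, where $\lambda>1$ depends only on $\gamma_n$ and $p$. By the triangle inequality, $\min\{t_a,t_b\}>(\lambda-1)\max\{t_a,t_b\}$. So the numbers $t_a$ lie in boundedly many intervals of the form $[u,\lambda u]$. The points belonging to one such interval form a de Groot star for $d$ of radius $\lambda u$. As $X_n$ has finite de Groot dimension in $\Omega$, the second group has bounded size too.
\end{proof}

\section{The spaces in which consistency can be restored}
\label{s:main}

Call a complete metric $\rho$ on $(\Omega,d)$ a {\em distortion of $d^p$} if for every $x\in\Omega$ there is $C(x)<\infty$ with
\[C(x)^{-1}d(x,y)^p\leq\rho(x,y)\leq C(x)\,d(x,y)^p\quad\mbox{for all }y\in\Omega.\]
Such a metric defines the same topology as $d$, and hence the same learning problems.

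\begin{thrm}
\label{th:main}
Let $(\Omega,d)$ be a complete separable metric space and $0<p<1$. The following are equivalent.
\begin{enumerate}
\item The $k$-NN rule is universally consistent under some distortion of $d^p$.
\item Some distortion of $d^p$ is sigma-finite dimensional in the sense of Nagata.
\item Some distortion of $d^p$ is sigma-finite dimensional in the sense of de Groot.
\item $(\Omega,d)$ is a countable union of sets of finite Assouad--Nagata dimension.
\end{enumerate}
\end{thrm}

Condition (4) does not involve $p$. Unlike the conditions of Nagata and de Groot, it also does not depend on how the pieces sit inside $\Omega$. The one missing ingredient is a passage from covers to a de Groot metric. We use bump functions on all scales, in the manner of \cite{A2}.

\begin{prpstn}
\label{p:bumps}
Let a metric space $(\Omega,d)$ be the union of non-empty sets $X_1\subseteq X_2\subseteq\ldots$ of finite Assouad--Nagata dimension, and let $0<q<1$. There are a metric $d'\geq d^q$ and constants $C_m$ such that $d'\leq C_md^q$ on $X_m\times\Omega$, and every $X_m$ has finite de Groot dimension in $(\Omega,d')$.
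\end{prpstn}

\begin{proof}
Let $\dim_{AN}X_n\leq N_n$ with constant $c_n$. Choose $0<\ve_n\leq1/(4c_n+2)$ with $\ve_{n+1}\leq\ve_n/2$, and write $r_l=2^{-l}$ for $l\in\Z$. Let $Y_{n,l}$ be the set of those $x\in\Omega$ for which $n$ is the least index with $d(x,X_n)<\ve_nr_l$. For each $l$, these sets partition $\Omega$.

Take a cover of $X_n$ on the scale $4\ve_nr_l$. Pass to the $\ve_nr_l$-neighbourhoods of its members and intersect them with $Y_{n,l}$. This gives a cover $\U_{n,l}$ of $Y_{n,l}$ by sets of diameter $\leq r_l$, made of $N_n+1$ families that are $2\ve_nr_l$-separated. For $U\in\U_{n,l}$, put
\[f_U(x)=r_l^q\max\left\{0,\ 1-\frac{d(x,U)}{\ve_nr_l}\right\}.\]
For given $n$ and $l$, at most $N_n+1$ of these functions are positive at any one point.

If $n>m$, then $f_U$ vanishes within distance $\ve_mr_l/2$ of $X_m$, because $U$ is at distance $\geq\ve_mr_l$ from $X_m$. If $n\leq m$, then $f_U$ is $(r_l^{q-1}/\ve_m)$-Lipschitz. In either case, for $x\in X_m$ and $y\in\Omega$,
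\begin{equation}
\label{eq:bump}
\abs{f_U(x)-f_U(y)}\leq r_l^q\min\left\{1,\frac{2d(x,y)}{\ve_mr_l}\right\}\leq\left(\frac{2d(x,y)}{\ve_m}\right)^q.
\end{equation}
Define
\[d'(x,y)=4^q\sup_{n,l}\ \sup_{U\in\U_{n,l}}\abs{f_U(x)-f_U(y)}.\]
The upper bound on $d'$ follows from (\ref{eq:bump}). For the lower bound, given $x\neq y$, choose $l$ with $2r_l\leq d(x,y)<4r_l$, and then $n$ and $U\in\U_{n,l}$ with $x\in U$. We have $f_U(x)=r_l^q$ and $f_U(y)=0$, so $d'(x,y)\geq d(x,y)^q$.

Consider a de Groot star for $d'$ at $o\in\Omega$, of radius $t^q>0$, with points $x_a\in X_m$. Then $d(x_a,x_b)\leq2t$. For each pair $a\neq b$ there is $U\in\U_{n,l}$ with $4^q\abs{f_U(x_a)-f_U(x_b)}>t^q$. Necessarily $n\leq m$, and (\ref{eq:bump}) gives
\[r_l/t>1/4,\qquad(r_l/t)^{1-q}<16/\ve_m.\]
The numbers $f_U(x_a)-f_U(o)$ and $f_U(x_b)-f_U(o)$ have absolute value at most $(t/4)^q$ and differ by more than that. So one is positive and the other negative, and in particular $f_U(o)>0$.

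These conditions leave at most $T$ possible sets $U$, where $T$ does not depend on $o$ or $t$. Recording for each of them whether $f_U(x_a)>f_U(o)$ distinguishes all points of the star. Hence the star has at most $2^T$ points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The equivalence (1)$\iff$(2) is Theorem \ref{th:known}, and (2)$\Rightarrow$(3) is trivial.

(3)$\Rightarrow$(4). Let $\rho$ be the distortion. By Lemma \ref{l:chain} and Theorem \ref{th:structure}, $\Omega$ is a union of sets $X_n$ with $\dim_{AN}(X_n,\rho)<\infty$. On each set $\{x\in X_n\colon C(x)\leq m\}$ the metrics $\rho$ and $d^p$ are bi-Lipschitz equivalent. So these countably many sets have finite Assouad--Nagata dimension for $d$.

(4)$\Rightarrow$(2). We may assume that the sets in (4) increase. Choose $q\in(p,1)$ and take $d'$ from Proposition \ref{p:bumps}. Apply Proposition \ref{p:perturb} to $d'$, with exponent $p/q$ and $\ve=1/2$. The resulting metric $\rho$ is sigma-finite dimensional in the sense of Nagata. It satisfies $\rho\geq d^p/2$ everywhere and $\rho\leq C_m^{p/q}d^p$ on $X_m\times\Omega$. A $\rho$-Cauchy sequence converges for $d$ by the first inequality, and then for $\rho$ by the second. So $\rho$ is a distortion of $d^p$.
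\end{proof}

When all $X_n$ equal $\Omega$, the same argument gives uniform constants and needs neither completeness nor separability.

\begin{crllr}
Let $0<p<1$. A metric space $(\Omega,d)$ has finite Assouad--Nagata dimension if and only if $d^p$ is bi-Lipschitz equivalent to a metric with the weak Besicovitch covering property, and if and only if $d^p$ is bi-Lipschitz equivalent to a metric of finite de Groot dimension.
\end{crllr}

Metric trees and Euclidean buildings have finite Assouad--Nagata dimension \cite{LS}. Thus consistency can be restored in all complete separable ones, although they are in general far from doubling. On the other hand, there are compact zero-dimensional spaces where it cannot.

\begin{xmpl}
Let $\Omega=\prod_{n\geq1}\{0,1,\ldots,n\}^n$, with the metric
\[d(x,y)=\sup_n2^{-n}\|x_n-y_n\|_\infty.\]
This is a Cantor set. If it satisfied (4), then by the Baire theorem some non-empty open subset would have finite Assouad--Nagata dimension, say at most $N$ with constant $c$. That subset contains rescaled copies of the grids $\{0,\ldots,n\}^n$ for all large $n$. Take $n>\max\{N,c\}$ and a cover of the grid on the scale of one step. By the Hex theorem \cite{gale}, every colouring of this grid in at most $n$ colours has a monochromatic path, with steps of sup-norm one, between two opposite faces. Such a path stays in a single member of the cover, which then has diameter at least $n>c$ steps. This is a contradiction. So the $k$-NN rule fails to be universally consistent under every distortion of every power $d^p$, $0<p<1$.
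\end{xmpl}

\section{The Nagata--Ostrand theorem on the large scale}
\label{s:large}

By \cite[Theorem 2.4]{HM}, a space of asymptotic dimension $\leq n$ is coarsely equivalent to a space of Nagata dimension $\leq n$. Combining this with Theorem \ref{th:structure}, we get:

\begin{crllr}
A metric space has finite asymptotic dimension if and only if it is coarsely equivalent to a space of finite Nagata dimension, and if and only if it is coarsely equivalent to a space of finite de Groot dimension.
\end{crllr}

The Nagata--Ostrand theorem suggests that the asymptotic dimension should be exactly the least Nagata dimension in the coarse equivalence class. It is not, and the difference is unbounded.

\begin{thrm}
\label{th:gap}
Let $n\geq2$ and $m=n^2+n-1$. There is a metric $\rho$ on $\Z^m$, coarsely equivalent to the usual one, of Nagata dimension at most $n^2$. In particular,
\[\dim_{AN}(\Z^m,\rho)\geq\operatorname{asdim}(\Z^m,\rho)=n^2+n-1.\]
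\end{thrm}

\begin{proof}
Diameters will refer to the sup-norm. A {\em wall of level} $l\geq1$ is a pair $(i,t)$, where $1\leq i\leq m$ and $t$ is an odd multiple of $8^l$. It {\em separates} two points if exactly one of them has $i$-th coordinate $<t$. It {\em cuts} a set if it separates two of its points. The walls of level $l$ divide $\Z^m$ into {\em cubes of level} $l$, of diameter $<2\cdot8^l$. For walls of level $>l$ the number $t$ is a multiple of $8^{l+1}$. Looking at one coordinate at a time, we see that
\begin{equation}
\label{eq:walls}
\mbox{a set of diameter $\leq4\cdot8^l$ is cut by at most $m$ walls of level $>l$.}
\end{equation}
The {\em class} of a level, or of a wall of that level, is its residue modulo $n$. A cube of level $l$ is {\em good} if it is cut by at most $n$ walls with levels in $\{l+n,l+2n,\ldots\}$.

{\em The metric.} For $x\neq y$, let $\sigma(x,y)$ be the least of the following numbers:
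\begin{enumerate}
\item[(I)] $l$, if no wall with level in $\{l,l+n,l+2n,\ldots\}$ separates $x$ and $y$;
\item[(II)] $l+n$, if $x$ and $y$ lie in a common good cube of level $l$.
\end{enumerate}
Let $\lambda=\lambda(x,y)$ be the least $l\geq1$ with $\|x-y\|_\infty\leq2\cdot8^l$. We claim that
\begin{equation}
\label{eq:coarse}
\lambda\leq\sigma(x,y)\leq\lambda+(m+2)n.
\end{equation}
The first inequality is clear. By (\ref{eq:walls}), at most $m$ levels above $\lambda$ have a wall separating $x$ and $y$. So there is a block of levels $l+1,\ldots,l+n$ with no such wall and with $l+n\leq\lambda+(m+1)n$. The $n$ cubes of these levels that contain $x$ also contain $y$, and their union has diameter $\leq4\cdot8^{l+n}$. If none of them were good, this union would be cut by at least $n(n+1)=m+1$ walls of level $>l+n$, contrary to (\ref{eq:walls}). This proves (\ref{eq:coarse}).

Let $K=(m+2)n+1$. Since $\lambda(x,z)\leq\max\{\lambda(x,y),\lambda(y,z)\}+1$, we have $\sigma(x,z)\leq\max\{\sigma(x,y),\sigma(y,z)\}+K$ for distinct $x,y,z$. Hence $\rho(x,y)=\sigma(x,y)+K$, for $x\neq y$, defines a metric. By (\ref{eq:coarse}), it is coarsely equivalent to the usual one.

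{\em Stars.} Let $x_1,\ldots,x_M$, $M\geq2$, be a Nagata star for $\rho$ at $o$. No $x_a$ equals $o$. For each $a$, choose a level $l_a$ and a type, (I) or (II), realizing $\sigma(o,x_a)$. Put $L_a=\{l_a,l_a+n,\ldots\}$ for type (I) and $L_a=\{l_a\}$ for type (II). Let $U_a$ be the set of points not separated from $o$ by any wall with level in $L_a$.

We have $x_a\in U_a$, and $\sigma\leq\sigma(o,x_a)$ on pairs of distinct points of $U_a$. Therefore
\begin{equation}
\label{eq:outside}
x_b\notin U_a\quad\mbox{for }b\neq a.
\end{equation}
If two of the sets $L_a$ met, one would contain the other. The corresponding sets $U_a$ would then be nested, contrary to (\ref{eq:outside}). So the $L_a$ are pairwise disjoint, and we may assume that $l_1>l_2>\ldots>l_M$. Write $y=x_{M-1}$, $z=x_M$ and $l=l_{M-1}$. We must show that $M\leq n^2+1$.

{\em Case 1: $y$ has type} (I). Every class contains at most $n+1$ of the levels $l_a$. Indeed, if it contains more than one, the smallest of them, $l_b$, has type (II), by the disjointness of the $L_a$. The good cube $U_b$ contains $o$ and $x_b$. By (\ref{eq:outside}), it is cut by a wall with level in $L_a$ for every other $l_a$ in the class. So there are at most $n$ others.

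Again by disjointness, the class of $l$ contains no $l_a>l$, and so it contains at most two of the levels. Altogether, $M\leq(n-1)(n+1)+2=n^2+1$.

{\em Case 2: $y$ has type} (II). Now $\sigma(y,z)>l+n$. Applying (I) to the levels $l+1,\ldots,l+n$, we find in every class a wall of level $>l$ that separates $y$ from $z$.

Fix a class, and suppose that it contains $e$ of the levels $l_1,\ldots,l_{M-2}$. We claim that at least $e+1$ walls of this class and of level $>l$ cut the set $\{o,y,z\}$. For each of the $e$ indices $a$, both $y$ and $z$ lie outside $U_a$. So among the walls with levels in $L_a$, either two different ones cut $\{o,y,z\}$, or one separates $o$ from both $y$ and $z$. If the first alternative occurs for some $a$, the claim follows from the disjointness of the $L_a$. Otherwise we have $e$ different walls none of which separates $y$ from $z$, and the wall found above is an additional one.

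Summing over the $n$ classes, we obtain at least $M-2+n$ walls of level $>l$ cutting a set of diameter $\leq4\cdot8^l$. By (\ref{eq:walls}), $M\leq m+2-n=n^2+1$.
\end{proof}

\section{The remaining question}

Let $\Phi(\delta)$ be the largest Assouad--Nagata dimension of a metric space of Nagata dimension at most $\delta$. Theorem \ref{th:structure} shows that $\Phi(\delta)$ is finite, with an upper bound that is doubly exponential in $\delta\log\delta$. Theorem \ref{th:gap} shows that $\Phi(\delta)\geq\delta+\sqrt\delta-1$ when $\delta\geq4$ is a square. We have not determined the true order of growth, and we expect the upper bound to be far from it. Is $\Phi(\delta)=O(\delta)$?

\end{document}
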